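\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A short proof of the thresholds for moment-based PPT criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a random state on $\C^d\otimes\C^d$ induced by an environment of dimension $s\sim\lambda d^2$, with $d\to\infty$. Lancien and McShane showed that, for fixed $m$, it typically violates the $m^{\text{th}}$ moment-based relaxation of the positive partial transpose (PPT) criterion if $\lambda<4\cos^2(\pi/(m+2))$, and typically satisfies it if $\lambda>4\cos^2(\pi/(m+2))$. We give a short proof of this result, including the bound $\exp(-cd^{2+2/(2m+1)})$ on the exceptional probability for large $d$. The proof writes the centered partial transpose as a sum of independent matrices of small norm, and reads the threshold from the spectrum of a path on $m+1$ vertices. It uses no combinatorics of permutations and evaluates no determinant.
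\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
{\small\tableofcontents}

\section{Introduction}

A bipartite state $\rho$ whose partial transpose $\rho^\Gamma$ has a negative eigenvalue is entangled \cite{Per96,HHH96}. This is the positive partial transpose (PPT) criterion. In an experiment, the first few moments $p_k=\Tr((\rho^\Gamma)^k)$ are much easier to estimate than the spectrum of $\rho^\Gamma$. This has led to a hierarchy of weaker tests, whose $m^{\text{th}}$ level, the $p_{2m+1}$-PPT criterion, depends only on $p_1,\ldots,p_{2m+1}$ \cite{Elb20,YIG21}.

Following work of Carrasco et al.\ \cite{Car24} on low-order moments of random states, Lancien and McShane \cite{LM26} determined how mixed a random state can be and still be detected at a given level. The purpose of this note is to give a simpler proof of their result. The precise statement, with the same probability estimate as in \cite[Corollary 6.7]{LM26}, is Theorem \ref{th:main}.

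\begin{theorem}[Lancien--McShane, informal version]
Fix $m\geq1$ and $\lambda>0$, and set
\begin{equation}\label{eq:lambda}
\lambda_m:=4\cos^2\left(\frac{\pi}{m+2}\right).
\end{equation}
With probability tending to $1$ as $d\to\infty$, a random state on $\C^d\otimes\C^d$ induced by an environment of dimension $s\sim\lambda d^2$ violates the $p_{2m+1}$-PPT criterion if $\lambda<\lambda_m$, and satisfies it if $\lambda>\lambda_m$.
\end{theorem}

The proof in \cite{LM26} has three parts, and we simplify each of them.

\emph{Limiting moments.} These are computed in \cite{LM26} from Wick's formula and the description of geodesics in the symmetric group. They are the moments of a shifted semicircle law, as first proved by Aubrun \cite{Aub12}. His proof and the later one in \cite{MP19} also rest on the combinatorics of non-crossing partitions. We use instead that, for a Gaussian vector $g\in\C^d\otimes\C^d$, partial transposition lowers the operator norm of $gg^*$ from order $d^2$ to order $d$. The centered partial transpose of a Wishart matrix is therefore a sum of small independent terms, and singling out one of them gives the Catalan recursion.

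\emph{Concentration.} The probability estimate in \cite{LM26} comes from three applications of L\'evy's lemma. It also needs a bound on the operator norm of $\rho^\Gamma$, obtained from moments of order growing with $d$. We use one Gaussian enlargement argument, which needs only moments of fixed order and makes any variance computation unnecessary.

\emph{The threshold.} In \cite{LM26}, Hankel determinants are evaluated through binomial identities, generating functions and orthogonal polynomials, and their signs are then analyzed. We observe that the limiting quadratic form is, in another basis, $\sqrt\lambda\,I$ plus the adjacency matrix of a path.

These ideas have precedents. Singling out one summand is the device of Lindeberg and Stein for the central limit theorem. That sums of small independent matrices behave like Gaussian matrices is a general principle, developed in depth in \cite{BvH24}, and a Gaussian model for $\rho^\Gamma$ was proposed in \cite{BTL12}. The enlargement argument is modeled on the one used for Gaussian Wigner matrices by Augeri \cite{Aug18}, after Borell and Ledoux (see also \cite{MS12}). The elementary matrix inequalities that we feed into it are close to those of \cite[Appendix A]{LM26}. The adjacency matrix of the half-line is the classical Jacobi matrix of the semicircle law, and an equivalent tridiagonal matrix occurs in \cite[Section 6.1]{LM26}. No result from these papers is used below. Beyond standard inequalities, we quote only two textbook facts on Gaussian matrices, stated in Section \ref{sec:tools}.

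Section \ref{sec:background} contains the definitions and these tools. In Section \ref{sec:average} we derive an approximate recursion for the expected moments. In Section \ref{sec:concentration} we show that the moments concentrate and identify their limits. The threshold is obtained in Section \ref{sec:threshold}, and Section \ref{sec:summary} comments on the scope of the argument.

\section{Moment-based PPT criteria and random bipartite states}\label{sec:background}

\subsection{The $p_{2m+1}$-PPT criterion} \hfill\vspace{0.1cm}

The partial transpose of an operator $A$ on $\C^d\otimes\C^d$ is given by $(A^\Gamma)_{(i,a),(j,b)}=A_{(i,b),(j,a)}$. The map $A\mapsto A^\Gamma$ fixes the identity and preserves Hermiticity. As it only permutes entries, it also preserves the Hilbert--Schmidt norm $\|\cdot\|_2$. We write $\|\cdot\|_\infty$ for the operator norm and $\tr=d^{-2}\Tr$ for the normalized trace.

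\begin{definition}[\cite{YIG21}]
A state $\rho$ on $\C^d\otimes\C^d$ satisfies the $p_{2m+1}$-PPT criterion if the Hankel matrix $(p_{i+j+1})_{0\leq i,j\leq m}$ is positive semi-definite. Equivalently,
\begin{equation}\label{eq:criterion}
\Tr\left(\rho^\Gamma q(\rho^\Gamma)^2\right)\geq0\quad\text{for every real polynomial $q$ of degree at most $m$.}
\end{equation}
\end{definition}

Every state satisfies the level $m=0$, so we take $m\geq1$.

\subsection{Random induced states} \hfill\vspace{0.1cm}

A vector or matrix is called standard Gaussian if its entries are independent, with density $e^{-|z|^2}/\pi$ on $\C$. The random state $\rho$ on $\C^d\otimes\C^d$ induced by $\C^s$ is the marginal of a uniformly distributed pure state on $\C^d\otimes\C^d\otimes\C^s$. Since a normalized standard Gaussian vector is uniform on the sphere, we may take $\rho=GG^*/\|G\|_2^2$, where $G$ is a $d^2\times s$ standard Gaussian matrix. Set
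\begin{equation}\label{eq:Z}
Z=Z(G):=\frac{(GG^*)^\Gamma-sI}{d\sqrt s},\qquad t_k=t_k(G):=\tr(Z^k).
\end{equation}
Then $\rho^\Gamma$ is a positive multiple of $Z+(\sqrt s/d)I$. An affine change of variable preserves the space of polynomials of degree at most $m$, so \eqref{eq:criterion} says that $\tr\big((Z+(\sqrt s/d)I)\,q(Z)^2\big)\geq0$ for all $q$ in this space. In other words,
\begin{equation}\label{eq:L}
\rho\text{ satisfies the $p_{2m+1}$-PPT criterion}\iff L:=\left(t_{i+j+1}+\frac{\sqrt s}{d}\,t_{i+j}\right)_{0\leq i,j\leq m}\geq0.
\end{equation}

\subsection{Schatten norms and two Gaussian estimates}\label{sec:tools} \hfill\vspace{0.1cm}

Throughout, $p$ is a positive integer and $C_p$ is a constant depending only on $p$, which may change from line to line. The normalized Schatten norms $|A|_p:=(\tr((A^*A)^{p/2}))^{1/p}$ are non-decreasing in $p$ and bounded by $\|A\|_\infty$. For $p\geq2$ they satisfy $|A|_p\leq d^{-2/p}\|A\|_2$. For $1\leq k\leq p$, H\"older's inequality gives
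\begin{equation}\label{eq:holder}
|\tr(A_1\cdots A_k)|\leq|A_1|_p\cdots|A_k|_p,
\end{equation}
and hence, by telescoping,
\begin{equation}\label{eq:telescope}
\left|\tr\big((A+B)^k\big)-\tr\big(A^k\big)\right|\leq k\,|B|_p\left(|A|_p+|B|_p\right)^{k-1}.
\end{equation}

Let $G$ be an $a\times b$ standard Gaussian matrix. The first fact we quote is the rough bound
\begin{equation}\label{eq:norm}
\left(\E\|G\|_\infty^p\right)^{1/p}\leq C_p\big(\sqrt a+\sqrt b\big).
\end{equation}
It is the integrated form of the net estimate \cite[Theorem 4.4.5]{Ver18}, applied to the real and imaginary parts of $G$. The second is Gaussian concentration: for every closed set $S$ of $a\times b$ matrices with positive probability and every $r>0$,
\begin{equation}\label{eq:enlarge}
\Prob\left(\dist(G,S)\geq r\right)\leq\frac{e^{-r^2/2}}{\Prob(G\in S)},
\end{equation}
where $\dist$ is the Hilbert--Schmidt distance. This follows from the inequality $\int e^{\dist(x,S)^2/4}\,d\gamma(x)\leq1/\gamma(S)$ for the standard Gaussian measure $\gamma$ on $\R^n$ \cite[Theorem 8.1]{Bal97}, applied to $\sqrt2\,G$, and Markov's inequality.

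\section{Expectation of moments of partially transposed Wishart matrices}\label{sec:average}

Denoting by $g_1,\ldots,g_s\in\C^d\otimes\C^d$ the columns of $G$, we have
\[ Z=X_1+\cdots+X_s,\qquad X_l:=\frac{(g_lg_l^*-I)^\Gamma}{d\sqrt s}. \]
The $X_l$ are Hermitian, independent and identically distributed. We need three properties of $X:=X_1$.

\begin{lemma}\label{lem:X}
For every deterministic operator $A$ and every $p\geq1$,
\[ \E X=0,\qquad \E(XAX)=\frac{\tr(A)}{s}\,I,\qquad \left(\E\|X\|_\infty^p\right)^{1/p}\leq\frac{C_p}{\sqrt s}. \]
\end{lemma}

\begin{proof}
Write $g=g_1$. We have $\E(g_u\bar g_v)=\delta_{uv}$ and $\E(g_u\bar g_v\bar g_{u'}g_{v'})=\delta_{uv}\delta_{u'v'}+\delta_{uu'}\delta_{vv'}$, so the entries of $gg^*-I$ are centered and orthonormal in $L^2$. Permuting the entries does not affect this. Hence $\E X=0$ and
\[ \E(XAX)_{uu'}=\sum_{v,v'}A_{vv'}\E\left(X_{uv}\overline{X_{u'v'}}\right)=\delta_{uu'}\frac{\Tr(A)}{d^2s}. \]
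For the last claim, let $\hat x$ denote the $d\times d$ matrix of coordinates of $x\in\C^d\otimes\C^d$. The vector $y=(gg^*)^\Gamma x$ has coordinates $y_{ia}=\sum_{j,b}g_{ib}\,\bar g_{ja}\,x_{jb}$, that is, $\hat y=\hat g\,\hat x^T\,\overline{\hat g}$. Therefore
\begin{equation}\label{eq:flat}
\big\|(gg^*)^\Gamma\big\|_\infty\leq\|\hat g\|_\infty^2.
\end{equation}
So $\|X\|_\infty\leq(\|\hat g\|_\infty^2+1)/(d\sqrt s)$, and we conclude by \eqref{eq:norm} with $a=b=d$.
\end{proof}

Below, sums over $i+j=k-1$ run over $i,j\geq0$, and are empty for $k=0$.

\begin{proposition}\label{prop:recursion}
For all $d,s,p\geq1$ and $0\leq k<p$,
\[ \E|Z|_p^p\leq C_p\qquad\text{and}\qquad\Big|\E t_{k+1}-\sum_{i+j=k-1}\E(t_it_j)\Big|\leq\frac{C_p}{\sqrt s}. \]
\end{proposition}

\begin{proof}
Increasing $p$ if necessary, we may assume that it is even. Set $\mu:=(\E|Z|_p^p)^{1/p}$, which is finite. The matrix $Y:=Z-X$ is independent of $X$, and $(\E|Y|_p^p)^{1/p}\leq\mu+C_p$ by Lemma \ref{lem:X}.

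Consider the normalized trace of a word in $X$ and $Y$, or a product of two such traces. Suppose that there are at most $p$ letters in all, of which $r\geq1$ are equal to $X$. By \eqref{eq:holder}, the scalar H\"older inequality and Lemma \ref{lem:X}, its expectation has modulus at most
\begin{equation}\label{eq:word}
C_p\,s^{-r/2}(1+\mu)^{p-1}.
\end{equation}

By symmetry between the summands of $Z$,
\[ \E t_{k+1}=\sum_{l=1}^s\E\tr\big(X_lZ^k\big)=s\E\tr\big(X(Y+X)^k\big). \]
Expand $X(Y+X)^k$ and sort the words by their number $r$ of letters $X$. By Lemma \ref{lem:X}, applied conditionally on $Y$, the word with $r=1$ contributes $0$, and the words with $r=2$ contribute
\[ s\sum_{i+j=k-1}\E\tr\big(XY^iXY^j\big)=\sum_{i+j=k-1}\E\left(\tr(Y^i)\tr(Y^j)\right). \]
To the remaining words we apply \eqref{eq:word} with $r\geq3$, noting that $s\cdot s^{-r/2}\leq s^{-1/2}$. Moreover, expanding $Z=Y+X$ writes $t_it_j-\tr(Y^i)\tr(Y^j)$ as a sum of at most $2^p$ terms to which \eqref{eq:word} applies with $r\geq1$. Altogether,
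\begin{equation}\label{eq:approx}
\Big|\E t_{k+1}-\sum_{i+j=k-1}\E(t_it_j)\Big|\leq\frac{C_p}{\sqrt s}(1+\mu)^{p-1}.
\end{equation}
Now take $k=p-1$. Then $\E t_{k+1}=\mu^p$, and $|\E(t_it_j)|\leq\mu^{p-2}$ for $i+j=p-2$. So \eqref{eq:approx} gives $\mu^p\leq C_p(1+\mu)^{p-1}$, which bounds $\mu$ in terms of $p$ alone. This is the first claim, and inserting it into \eqref{eq:approx} gives the second.
\end{proof}

\section{Concentration of moments of partially transposed Wishart matrices}\label{sec:concentration}

\subsection{Concentration around a median} \hfill\vspace{0.1cm}

Let $M_k$ be a median of $t_k$. It depends on $d$ and $s$.

\begin{proposition}\label{prop:median}
Given $\lambda,\epsilon>0$ and $p\geq2$, there is $c=c(\lambda,p,\epsilon)>0$ such that, whenever $\lambda/2\leq s/d^2\leq2\lambda$ and $1\leq k\leq p$,
\[ \Prob\left(|t_k-M_k|>\epsilon\right)\leq8e^{-cd^{2+2/p}}. \]
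\end{proposition}

\begin{proof}
By \eqref{eq:norm}, Proposition \ref{prop:recursion} and Markov's inequality, there is $K=K(\lambda,p)$ such that $G$ belongs to
\[ \Omega:=\left\{F\in\C^{d^2\times s}:\|F\|_\infty\leq Kd,\ |Z(F)|_p\leq K\right\} \]
with probability at least $3/4$. Let $F\in\Omega$ and $\|H\|_2\leq r:=\delta d^{1+1/p}$, where $0<\delta\leq1$. Since $|\cdot|_p\leq d^{-2/p}\|\cdot\|_2$ and partial transposition preserves $\|\cdot\|_2$,
\[ |Z(F+H)-Z(F)|_p\leq\frac{\|FH^*+HF^*+HH^*\|_2}{d^{1+2/p}\sqrt s}\leq\frac{2Kdr+r^2}{d^{2+2/p}\sqrt{\lambda/2}}\leq\frac{(2K+1)\delta}{\sqrt{\lambda/2}}. \]
By \eqref{eq:telescope}, we can thus fix $\delta=\delta(\lambda,p,\epsilon)$ so that $|t_k(F+H)-t_k(F)|\leq\epsilon$ for all such $F,H$ and all $k\leq p$.

Consequently, if $t_k(G)>M_k+\epsilon$, then $G$ is at distance at least $r$ from the closed set $\Omega\cap\{t_k\leq M_k\}$, which has probability at least $1/4$. By \eqref{eq:enlarge}, this occurs with probability at most $4e^{-r^2/2}$. The set $\Omega\cap\{t_k\geq M_k\}$ gives the same bound for the event $t_k(G)<M_k-\epsilon$. The claim follows with $c=\delta^2/2$.
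\end{proof}

\subsection{Identification of the limit} \hfill\vspace{0.1cm}

Let $w_k$ be the number of walks of length $k$ on $\{0,1,2,\ldots\}$, with steps $\pm1$, that start and end at $0$. Cutting a walk of length $k+1$ at its first return to $0$, at time $i+2$ say, gives the Catalan recursion
\begin{equation}\label{eq:catalan}
w_0=1,\qquad w_{k+1}=\sum_{i+j=k-1}w_iw_j.
\end{equation}

\begin{corollary}\label{cor:moments}
Given $\lambda,\epsilon>0$ and $p\geq2$, there is $c=c(\lambda,p,\epsilon)>0$ such that, if $s\sim\lambda d^2$, then for all large enough $d$,
\[ \Prob\Big(\max_{0\leq k\leq p}|t_k-w_k|>\epsilon\Big)\leq e^{-cd^{2+2/p}}. \]
\end{corollary}

\begin{proof}
Fix any $k\geq1$. We have $M_k^4/2\leq\E t_k^4\leq\E|Z|_{4k}^{4k}$, which is bounded by Proposition \ref{prop:recursion}. So $M_k$ is bounded and $t_k-M_k$ is bounded in $L^4$. By Proposition \ref{prop:median}, $t_k-M_k$ tends to $0$ in probability as $d\to\infty$, hence also in $L^2$. The recursion of Proposition \ref{prop:recursion} therefore becomes
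\[ M_0=1,\qquad M_{k+1}=\sum_{i+j=k-1}M_iM_j+o(1)\quad\text{for every }k\geq0. \]
By \eqref{eq:catalan} and induction, $M_k\to w_k$ for every $k$. For large $d$ we thus have $|M_k-w_k|\leq\epsilon/2$ for all $k\leq p$. Apply Proposition \ref{prop:median} with $\epsilon/2$, sum over $1\leq k\leq p$, and halve $c$ to absorb the factor $8p$.
\end{proof}

\section{Threshold for the $p_{2m+1}$-PPT criterion}\label{sec:threshold}

\subsection{Sign of the limiting Hankel matrix} \hfill\vspace{0.1cm}

By Corollary \ref{cor:moments}, the matrix $L$ in \eqref{eq:L} is typically close to
\[ L_\lambda:=\big(w_{i+j+1}+\sqrt\lambda\,w_{i+j}\big)_{0\leq i,j\leq m}. \]

\begin{lemma}\label{lem:path}
The smallest eigenvalue of $L_\lambda$ is negative if $\lambda<\lambda_m$ and positive if $\lambda>\lambda_m$.
\end{lemma}

\begin{proof}
Let $J$ be the adjacency operator of the half-line, given in an orthonormal basis $(e_i)_{i\geq0}$ by $Je_0=e_1$ and $Je_i=e_{i-1}+e_{i+1}$ for $i\geq1$. It is symmetric and $w_k=\langle e_0,J^ke_0\rangle$, so
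\[ (L_\lambda)_{ij}=\big\langle J^ie_0,(J+\sqrt\lambda\,I)J^je_0\big\rangle. \]
Since $J^ie_0\in e_i+\operatorname{span}(e_0,\ldots,e_{i-1})$, the vectors $e_0,Je_0,\ldots,J^me_0$ form a basis of $\operatorname{span}(e_0,\ldots,e_m)$. Hence $L_\lambda$ is congruent to $J_m+\sqrt\lambda\,I$, where $J_m=(\langle e_i,Je_j\rangle)_{0\leq i,j\leq m}$ is the adjacency matrix of the path on $m+1$ vertices. For $\theta=l\pi/(m+2)$ with $1\leq l\leq m+1$, the vector $(\sin((i+1)\theta))_{0\leq i\leq m}$ is an eigenvector of $J_m$ with eigenvalue $2\cos\theta$. These $m+1$ eigenvalues are distinct, so the smallest eigenvalue of $J_m+\sqrt\lambda\,I$ is
\[ \sqrt\lambda-2\cos\left(\frac{\pi}{m+2}\right)=\sqrt\lambda-\sqrt{\lambda_m}. \]
Congruence preserves the sign of the smallest eigenvalue.
\end{proof}

\subsection{Consequence for random induced states} \hfill\vspace{0.1cm}

\begin{theorem}\label{th:main}
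Fix $m\geq1$ and $\lambda>0$ with $\lambda\neq\lambda_m$, where $\lambda_m$ is given by \eqref{eq:lambda}. There is $c=c(\lambda,m)>0$ with the following property. If $\rho$ is a random state on $\C^d\otimes\C^d$ induced by $\C^s$, with $s\sim\lambda d^2$ as $d\to\infty$, then for all large enough $d$,
\begin{itemize}
\item[(1)] if $\lambda<\lambda_m$, then
\[ \Prob\left(\rho\text{ violates the $p_{2m+1}$-PPT criterion}\right)\geq1-e^{-cd^{2+2/(2m+1)}}; \]
\item[(2)] if $\lambda>\lambda_m$, then
\[ \Prob\left(\rho\text{ satisfies the $p_{2m+1}$-PPT criterion}\right)\geq1-e^{-cd^{2+2/(2m+1)}}. \]
\end{itemize}
\end{theorem}

\begin{proof}
The smallest eigenvalue of a symmetric matrix is a continuous function of its entries. By Lemma \ref{lem:path}, there is thus $\epsilon=\epsilon(\lambda,m)>0$ such that the smallest eigenvalue of $L$ has the sign of $\lambda-\lambda_m$ as soon as
\[ \left|\frac{\sqrt s}{d}-\sqrt\lambda\right|\leq\epsilon\qquad\text{and}\qquad\max_{0\leq k\leq2m+1}|t_k-w_k|\leq\epsilon. \]
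The first condition holds for large $d$. The second holds with the required probability by Corollary \ref{cor:moments} with $p=2m+1$. We conclude by \eqref{eq:L}.
\end{proof}

\begin{remark}
In \cite[Corollary 6.7]{LM26} the exponential carries a prefactor $(m+1)^2$. With this prefactor our bounds extend to every $d$, by decreasing $c$ until they are trivial for the finitely many remaining values. For a prescribed sequence such as $s=\lceil\lambda d^2\rceil$, the new constant still depends only on $\lambda$ and $m$.
\end{remark}

\section{Summary and perspectives}\label{sec:summary}

The estimates above rest on two properties of partial transposition. It permutes matrix entries, which gives both the covariance in Lemma \ref{lem:X} and the stability estimate in Proposition \ref{prop:median}. It also shrinks a typical rank-one operator, by \eqref{eq:flat}, which makes the limit semicircular. The number $\lambda_m$ is the square of the smallest eigenvalue of the path on $m+1$ vertices. The exponent $d^{2+2/(2m+1)}$ is the squared scale on which $G$ can be moved with little effect on $t_1,\ldots,t_{2m+1}$.

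Like the main theorem of \cite{LM26}, our result concerns a fixed level $m$, a parameter $\lambda\neq\lambda_m$ and equal local dimensions. We do not treat the extension sketched in \cite[Section 7]{LM26}, where one local dimension stays fixed. There the summands are no longer small, and the limit is not semicircular \cite{BN13}. It would also be interesting to understand the critical case $\lambda=\lambda_m$, and levels $m$ that grow with $d$.

\end{document}
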